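# Learning Coefficients in Semiregular Models: a proof by scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning coefficient (real log canonical threshold) of a statistical model governs the large-sample behavior of its Bayesian free energy and generalization loss. Kurumadani (2025) showed that a semiregular model has learning coefficient $(d-r+rm)/(2m)$ with multiplicity one. Here $d$ is the number of parameters, $r$ is the rank of the Fisher information matrix, and $m$ is the order of vanishing of the log-likelihood ratio in the remaining directions. His proof combines a set-partition formula for higher derivatives with $m$ rounds of blow-ups.

We prove the same theorem, under the same hypotheses, with neither tool. One rescaling of the parameter, inserted into the expansion $y+e^{-y}-1=y^2/2+O(y^3)$, determines the size of the Kullback–Leibler divergence. The learning coefficient and its multiplicity are then read off from the volume of a box.

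**Keywords:** singular learning theory, real log canonical threshold, semiregular model, weighted scaling

## 1 Introduction

When the Fisher information matrix degenerates, the number of parameters no longer measures the complexity of a model in Bayesian inference. Watanabe (2009) showed that the classical value $d/2$ must be replaced by the learning coefficient $\lambda$, accompanied by a multiplicity $\mathfrak m$. These two numbers are the input to the singular BIC of Drton and Plummer (2017). They have mostly been computed one model at a time, as Aoyagi and Watanabe (2005) did for reduced-rank regression.

Kurumadani (2025) obtained a formula for a whole class of models, which he named semiregular:
$$\lambda=\frac{d-r+rm}{2m},\qquad \mathfrak m=1 .$$
His argument first expresses the higher derivatives of the log-likelihood ratio $f$ as sums over set partitions. It uses this to compute five families of Taylor coefficients of the Kullback–Leibler divergence $K$. It then builds a resolution from four types of coordinate transformations, following four types of remainder terms through the charts.

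Kurumadani (2024) carries that argument over to smooth sets of realization parameters. The closest later work is Kurumadani (2026, Lemmas B.1 and B.2). It shows that a monomial factor of $f$ on a blow-up chart yields the squared factor of $K$, with half a second moment as leading coefficient. That paper assumes that $f$ is analytic as an $L^2(q)$-valued map, and it also proceeds by blow-ups.

The ideas we use have earlier sources. The identity $K=\mathbb E_X[f+e^{-f}-1]$ is Watanabe's device for comparing $K$ with $\mathbb E_X[f^2]$ (Watanabe, 2009, Chapter 6; see also Yamada and Watanabe, 2011). Rotnitzky et al. (2000) used different scales for the regular and degenerate directions to study maximum likelihood when $r=d-1$. Reading an exponent from a weighted homogeneous leading term is classical (Varchenko, 1976), and Ievlev (2026) gives a recent treatment for Laplace integrals. Replacing $K$ by a comparable function is also standard (Lin, 2017). For example, Suzuki (2026) obtains an upper bound in item response theory by comparison with $\|u\|^2+\|v\|^4$.

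Our aim is to show that these ideas give the whole theorem in three short steps. We rescale $f$ before taking expectations, and we apply Watanabe's identity to Taylor coefficients only. The five families of coefficients then come from squaring a single term, and no additional integrability hypothesis is needed. Resolution of singularities appears only because $\lambda$ and $\mathfrak m$ are defined through it.

Section 2 recalls that definition, and Section 3 states the theorem. Section 4 gives an application, Section 5 contains the proof, and Section 6 concludes.

### Definitions and Assumptions

We work in the setting of Kurumadani (2025). The model $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, and the true distribution $q(x)$ are positive densities on a set $\chi$. The set $\Theta_*$ of parameters with $p(\cdot|\theta)=q$ almost surely is nonempty, and the prior density is positive on it. We write $\mathbb E_X$ for the expectation over $X\sim q$ and put
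$$f(x|\theta):=\log\frac{q(x)}{p(x|\theta)},\qquad K(\theta):=\mathbb E_X[f(X|\theta)].$$
Both $f(x|\cdot)$ and $K$ are assumed analytic near $\theta_*\in\Theta_*$. The Fisher information matrix is the covariance matrix of $\nabla_\theta f(X|\theta_*)$, and $r$ denotes its rank.

Differentiation in $\theta$ is assumed to commute with expectation. Applied to $\mathbb E_X[f]=K$ and to $\mathbb E_X[p/q]=1$, this says that for each multi-index $\gamma\ne0$,
$$\mathbb E_X\big[\partial_\theta^\gamma f(X|\theta_*)\big]=\partial_\theta^\gamma K(\theta_*),\qquad \mathbb E_X\!\left[\frac{\partial_\theta^\gamma p(X|\theta_*)}{q(X)}\right]=0. \tag{1.1}$$
We use the interchange only through (1.1), with $|\gamma|\le 2m$. The original proof rests on the same two identities (Kurumadani, 2025, Appendix A).

Finally, $A\asymp B$ means that $cB\le A\le CB$ for some positive constants $c$ and $C$.

## 2 Real log canonical thresholds

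Only isolated zeros occur in this paper. In this section, $F\ge0$ is a real analytic function near the origin of $\mathbb R^d$ whose only zero is the origin.

**Theorem 2.1 (Resolution of Singularities).** (Hironaka, 1964; Watanabe, 2009, Theorem 2.3) *There is a proper analytic map $g:U\to W$, from a real analytic manifold to an open neighborhood of the origin, with the following properties.*

1. *With $U_0:=g^{-1}(0)$, the map $g$ restricts to an analytic isomorphism $U\setminus U_0\to W\setminus\{0\}$.*
2. *Each $Q\in U_0$ is the center of a chart $w=(w_1,\dots,w_d)$ in which*
$$F(g(w))=a(w)\prod_{i=1}^d w_i^{k_i},\qquad |\det g'(w)|=\Big|b(w)\prod_{i=1}^d w_i^{h_i}\Big|. \tag{2.1}$$
*Here $a$ and $b$ are nowhere vanishing analytic functions, and $k_i,h_i\ge0$ are integers depending on $Q$.*

**Definition 2.1 (Real Log Canonical Threshold).** For $Q\in U_0$, let $\lambda_Q:=\min_i (h_i+1)/k_i$, where a ratio with $k_i=0$ is $\infty$. Let $\mathfrak m_Q$ be the number of indices attaining this minimum. The *real log canonical threshold* of $F$ and its *multiplicity* are
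$$\lambda:=\inf_{Q\in U_0}\lambda_Q,\qquad \mathfrak m:=\max\{\mathfrak m_Q:\lambda_Q=\lambda\}.$$

Suppose that $\Theta_*=\{0\}$ and that the origin is interior to $\Theta$. Then the learning coefficient of the model and its multiplicity are these numbers for $F=K$ (Watanabe, 2009, Theorem 6.6 and Definition 6.4).

## 3 Main Theorem

Translate $\theta_*$ to the origin and split the parameter as
$$\theta=(u,v),\qquad u\in\mathbb R^r,\quad v\in\mathbb R^{d-r}.$$
In multi-index notation, set
$$F_1(x|u):=\sum_{i=1}^r\partial_{u_i}f(x|0)\,u_i,\qquad F_m(x|v):=\sum_{|\beta|=m}\partial_v^\beta f(x|0)\,\frac{v^\beta}{\beta!}.$$

**Definition 3.1 (Semiregularity).** (Kurumadani, 2025) The model is *semiregular* if $\Theta_*=\{0\}$, the origin is interior to $\Theta$, $1\le r\le d-1$, and Assumption 1 holds.

**Assumption 1.** There is an integer $m\ge2$ with the following properties.

1. $\partial_v^\beta f(X|0)=0$ almost surely whenever $1\le|\beta|\le m-1$.
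2. For every $v\neq0$, the $r+1$ random variables
$$\partial_{u_1}f(X|0),\ \dots,\ \partial_{u_r}f(X|0),\ F_m(X|v)$$
are linearly independent. That is, no nontrivial linear combination of them vanishes almost surely.

By (2), $m$ is automatically the largest integer for which (1) holds.

**Main Theorem.** (Kurumadani, 2025) *Every semiregular model satisfies*
$$\lambda=\frac{d-r+rm}{2m},\qquad \mathfrak m=1 .$$

**Remark 3.1.** The proof gives the numerator and the denominator separate meanings. The box $|u_i|\le t^m$, $|v_j|\le t$ has volume of order $t^{d-r+rm}$, and $K$ is of order $t^{2m}$ on its boundary.

## 4 Example

**Example 4.1.** We revisit the binomial mixture of Kurumadani (2025, Example 4.1). Let $\tilde p(x|\mu)$ be $\mathrm{Bin}(M,\mu)$ with $M\ge2$. Fix $\mu_*\in(0,1)$ and positive weights $T_1,\dots,T_H$ with sum $1$, where $H\ge2$. Let
$$p=\sum_{i=1}^H T_i\,\tilde p(\cdot|\mu_i),\qquad q=\tilde p(\cdot|\mu_*).$$
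Since $\chi$ is finite, analyticity and (1.1) hold.

Write $\mu_i=\mu_*+u+v_i$ with $\sum_iT_iv_i=0$, and take $(u,v_1,\dots,v_{H-1})$ as coordinates. Put $V(v):=\sum_{i=1}^HT_iv_i^2$, which is positive for $v\ne0$. If $p=q$, the first moment gives $u=0$ and the second gives $V(v)=0$. Hence $\Theta_*=\{0\}$.

Let primes denote derivatives in $\mu$ at $\mu_*$. The terms of $p$ that are linear in $v$ cancel, and so
$$\partial_uf(x|0)=-\frac{\tilde p'}{q},\qquad \partial_{v_j}f(x|0)=0,\qquad F_2(x|v)=-\frac{V(v)}2\,\frac{\tilde p''}{q}.$$
The ratios $\tilde p'/q$ and $\tilde p''/q$ are polynomials in $x$ of degrees exactly one and two. They are linearly independent because $X$ takes at least three values. The model is therefore semiregular with $(d,r,m)=(H,1,2)$, and $\lambda=(H+1)/4$.

## 5 Proof of the Main Theorem

We use the familiar description of $\lambda$ and $\mathfrak m$ by an integral (cf. Watanabe, 2009, Theorem 6.6; Lin, 2017). It is a general restatement of Definition 2.1 and does not involve semiregularity. Appendix A proves it for completeness.

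**Proposition 5.1.** *Let $F$ and $W$ be as in Section 2, and let $B\subset W$ be a compact neighborhood of the origin. For $s\ge0$, the integral*
$$Z(s):=\int_BF(\theta)^{-s}\,d\theta$$
*is finite exactly when $s<\lambda$. Moreover, $Z(s)\asymp(\lambda-s)^{-\mathfrak m}$ as $s\uparrow\lambda$.*

We first illustrate the argument in a small case.

**Example 5.1.** In Example 4.1, take $H=M=2$ and $T_1=T_2=\mu_*=1/2$. For $x=0,1,2$ respectively, $f(x|t^2u,tv)$ equals
$$t^2(4u-4v^2),\qquad t^2\cdot4v^2,\qquad t^2(-4u-4v^2),$$
up to $O(t^3)$. Averaging $f+e^{-f}-1=f^2/2+O(f^3)$ with weights $1/4,1/2,1/4$ gives
$$K(t^2u,tv)=t^4(4u^2+8v^4)+O(t^5).$$
Thus $K\asymp t^4$ on the boundary of the rectangle $|u|\le t^2$, $|v|\le t$, whose area is $4t^3$. It follows that $Z(s)\asymp\int_0^\varepsilon t^{2-4s}dt$, so $\lambda=3/4$ and $\mathfrak m=1$.

*Proof of Main Theorem.* For $\theta=(u,v)$, define
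$$\delta_t\theta:=(t^mu,\,tv),\qquad \rho(\theta):=\max_{i,j}\big\{|u_i|^{1/m},\,|v_j|\big\},\qquad L(x|\theta):=F_1(x|u)+F_m(x|v).$$
Then $\rho(\delta_t\theta)=t\rho(\theta)$ for $t\ge0$, and the set $S:=\{\rho=1\}$ is compact.

**Step 1: The leading term of $K$.**
The substitution $\theta\mapsto\delta_t\theta$ multiplies the monomial $u^\alpha v^\beta$ by $t^{m|\alpha|+|\beta|}$. This exponent is at most $m$ only for the monomials $u_i$ and for the $v^\beta$ with $|\beta|\le m$. Since $f(X|0)=0$, Assumption 1(1) gives, almost surely,
$$f(X|\delta_t\theta)=t^mL(X|\theta)+O(t^{m+1}).$$
Put $\psi:=f+e^{-f}-1$. Because $y+e^{-y}-1=y^2/2+O(y^3)$,
$$\psi(X|\delta_t\theta)=\tfrac12\,t^{2m}L(X|\theta)^2+O(t^{2m+1}). \tag{5.1}$$

Now $\psi=f+p/q-1$. By (1.1), each Taylor coefficient of $K$ at the origin is therefore the expectation of the corresponding coefficient of $\psi$. After the substitution, each power of $t$ collects finitely many of these coefficients. Taking expectations of the coefficients of $1,t,\dots,t^{2m}$ in (5.1), we obtain
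$$K(\delta_t\theta)=t^{2m}K_0(\theta)+O(t^{2m+1}),\qquad K_0(\theta):=\tfrac12\,\mathbb E_X\big[L(X|\theta)^2\big]. \tag{5.2}$$
In particular, $K_0$ is finite and is a polynomial in $\theta$.

The remainder in (5.1) is never integrated. The remainder in (5.2) comes from Taylor's theorem for $t\mapsto K(\delta_t\theta)$. It is uniform over $\theta\in S$, because $\partial_t^{2m+1}K(\delta_t\theta)$ is continuous near the compact set $\{0\}\times S$.

**Step 2: The size of $K$.**
Suppose that $K_0(\theta)=0$, so that $F_1(X|u)+F_m(X|v)=0$ almost surely. Assumption 1(2) forces $v=0$. It then forces $u=0$, since the variables $\partial_{u_i}f(X|0)$ belong to a linearly independent family. Hence $K_0$ lies between two positive constants on $S$.

By (5.2), there are $c,C,\varepsilon>0$ such that $ct^{2m}\le K(\delta_t\omega)\le Ct^{2m}$ for all $\omega\in S$ and $0\le t\le\varepsilon$. Every $\theta\ne0$ equals $\delta_t\omega$ with $t=\rho(\theta)$ and some $\omega\in S$. Therefore
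$$c\,\rho(\theta)^{2m}\le K(\theta)\le C\,\rho(\theta)^{2m}\qquad\text{on } B:=\{\rho\le\varepsilon\}. \tag{5.3}$$

**Step 3: The volume of a box.**
Take $F=K$ in Proposition 5.1, decreasing $\varepsilon$ so that $B\subset W$. The set $\{\rho\le t\}$ is the box $[-t^m,t^m]^r\times[-t,t]^{d-r}$. Its volume is $2^dt^D$, where $D:=d-r+rm$. By (5.3), $Z(s)$ lies between $C^{-s}$ and $c^{-s}$ times
$$\int_B\rho^{-2ms}\,d\theta=2^dD\int_0^\varepsilon t^{D-1-2ms}\,dt=\begin{cases}\dfrac{2^dD\,\varepsilon^{D-2ms}}{D-2ms}&\text{if } s<\dfrac D{2m},\\[2mm] \infty&\text{otherwise.}\end{cases}$$
So $Z(s)$ is finite exactly when $s<D/(2m)$, and it grows like $\big(D/(2m)-s\big)^{-1}$ as $s$ approaches this value. Proposition 5.1 gives $\lambda=D/(2m)$ and $\mathfrak m=1$. $\square$

**Remark 5.1.** Equation (5.2) is the content of Theorem 5.1 of Kurumadani (2025), so Step 1 replaces Appendix A of that paper. Steps 2 and 3 replace its sequence of blow-ups.

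**Remark 5.2.** Analyticity was needed only for Definition 2.1 and Proposition 5.1. Estimate (5.3) and the evaluation of $Z(s)$ remain valid if $f(x|\cdot)$ and $K$ are of class $C^{2m+1}$ and (1.1) holds for $|\gamma|\le2m$. The formula then holds with $\lambda$ and $\mathfrak m$ understood as the convergence threshold and the order of growth of $Z$.

This matters for Example 4.1 with components $N(\mu,1)$, a case also considered by Kurumadani (2025). Near the origin, each derivative of $f$ is bounded by a polynomial in $|x|$, and each derivative of $p/q$ by a polynomial times $e^{|x|}$. Hence $K$ is smooth and (1.1) holds.

However, $K$ need not be analytic. For $H=2$, $T_1=T_2=1/2$ and $\mu_*=0$,
$$K(0,v)=\frac{v^2}{2}-\mathbb E_X[\log\cosh(vX)].$$
The Taylor series of $\log\cosh$ has a finite radius of convergence, and taking the expectation multiplies its coefficient of degree $2n$ by $(2n-1)!!$. The resulting series has radius zero. The verification of Assumption 1 in Example 4.1 is unchanged, so Steps 1–3 still give $\lambda=(H+1)/4$ and $\mathfrak m=1$ in the sense just described.

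## 6 Conclusion

We have reproved Kurumadani's formula, including the multiplicity, under its original hypotheses. The argument comes down to the estimate $K\asymp\rho^{2m}$. Assumption 1(1) identifies the leading term of $K$ under the scaling $(u,v)\mapsto(t^mu,tv)$, and Assumption 1(2) makes that term positive away from the origin.

If Assumption 1(2) fails, the leading term vanishes somewhere on $S$, and the lower bound in (5.3) is lost. Such models need a finer analysis near those zeros, for which blow-ups remain a natural tool.

## Appendix A Proof of Proposition 5.1

All comparisons below are uniform for $s$ in bounded subsets of $[0,\infty)$.

For each $Q\in U_0$, choose a closed coordinate cube $C_Q$ centered at $Q$ on which (2.1) holds and with $g(C_Q)\subset B$. After rescaling the coordinates, $C_Q=[-1,1]^d$. The functions $|a|$ and $|b|$ lie between positive constants on $C_Q$, and $g$ is injective outside the null set $U_0$. Changing variables gives
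$$\int_{g(C_Q)}F^{-s}\,d\theta\ \asymp\ Z_Q(s):=\prod_{i=1}^d\int_0^1y^{h_i-k_is}\,dy .$$
The $i$-th factor equals $(h_i+1-k_is)^{-1}$ if $k_is<h_i+1$, and is infinite otherwise. So $Z_Q(s)$ is finite exactly when $s<\lambda_Q$, and $Z_Q(s)\asymp(\lambda_Q-s)^{-\mathfrak m_Q}$ as $s\uparrow\lambda_Q$.

Since $g$ is proper, $U_0$ is compact. Choose a finite set $\mathcal A\subset U_0$ such that the interiors of the cubes $C_Q$, $Q\in\mathcal A$, cover $U_0$. Removing these interiors from $g^{-1}(B)$ leaves a compact set on which $F\circ g>0$. The part of $B$ outside the sets $g(C_Q)$ therefore contributes a bounded amount to $Z(s)$. As $Z_Q(s)\ge Z_Q(0)>0$, we obtain
$$Z(s)\asymp\sum_{Q\in\mathcal A}Z_Q(s).$$

This is the assertion of the proposition, with the infimum and maximum of Definition 2.1 taken over $\mathcal A$ instead of $U_0$. Any further point of $U_0$ may be added to $\mathcal A$, and doing so does not change $Z$. Hence no point of $U_0$ has a smaller $\lambda_Q$, and none has the same $\lambda_Q$ with a larger $\mathfrak m_Q$. The values over $\mathcal A$ are therefore $\lambda$ and $\mathfrak m$. $\square$
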